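# Horizon-Free Constrained OCO: Memory Is Harder than Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

How much constraint violation is unavoidable in online convex optimization when the only feasible comparators move, with path length $P_T$? We answer this question in dimension $d$, with bounds independent of the horizon, for constraints with delay $m$ and for constraints with memory $m$. Under delay, the optimal violation is $(m+1)\sqrt d\,P_T$, up to a factor $O(\sqrt{\log 2d})$. The best horizon-free bound available from earlier work is linear in $d$. Our algorithm uses first-order feedback, knows neither $T$ nor $P_T$, and also gives near-optimal small-loss dynamic regret without smoothness. Under memory, the optimal violation is $\Theta((m+1)^{3/2}d\,P_T)$, even when the learner sees any finite window of future constraints exactly. One round of memory is therefore harder than one round of delay by a factor of nearly $\sqrt d$, although the two are known to be interchangeable in linearized regret analyses.

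## 1 Introduction

In constrained online convex optimization (COCO), a learner picks $x_t$ before seeing a convex constraint $g_t$, and accumulates the violation $Q_T=\sum_t\max\{g_t(x_t),0\}$. When no fixed decision satisfies all constraints, difficulty is measured by the path length $P_T$ of a feasible comparator. In the version with memory (COCO-M), which models constrained control, $g_t$ depends on the last $m+1$ decisions.

Abdullah, Iosifidis, Elayoubi and Chahed [1] solve COCO-M by reducing memory to delayed feedback. Their work leaves three basic questions open. What is the smallest achievable violation? Is memory really no harder than delay? Can predictions of future *functions* replace the predictions of future *actions* that their method needs? We address all three.

**Prior Work.** The dynamic COCO bounds of [1, 4] are dimension-free and come with regret guarantees, but their worst-case violation grows at least as $\sqrt T$. Horizon-free bounds can be derived from convex body chasing, where the player sees each constraint first and pays for movement. Playing Sellke's algorithm [5] one step late gives
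$$Q_T=O\big(\min\{d,\sqrt{d\log T}\}\,P_T\big).$$
Christianson [7] recently proved that every chasing algorithm has ratio $\Omega(d)$, so this route cannot give a horizon-free coefficient sublinear in $d$. Appendix A has further discussion.

**Contributions.** Let $V_{\rm del}(d,m)$ and $V_{\rm mem}(d,m)$ be the best constants $V$ in a guarantee $Q_T\le V\,G\,P_T$, valid for all $T$ and all $G$-Lipschitz constraints on the unit ball. For $d\ge3$ and $m\ge1$ we prove
$$
\tfrac12(m+1)\sqrt d\ \le\ V_{\rm del}(d,m)\ \le\ C(m+1)\sqrt{d\log d},
\qquad
V_{\rm mem}(d,m)=\Theta\big((m+1)^{3/2}d\big).
$$

- We give a new algorithm for nonnegative Lipschitz losses whose path-length term is horizon-free and optimal up to logarithms in $d$ and the accuracy (Theorems 1 and 2). This is the main technical result, and it is new already without delay.
- We derive from it universal small-loss dynamic regret and the violation rate under delay (Corollaries 1 and 2).
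- We determine the rate under memory, by reductions to and from chasing, and show that exact finite lookahead does not improve it (Theorems 3 and 5).

## 2 Background & Preliminaries

**Notation.** All norms are Euclidean, $\mathbb B$ is the unit ball of $\mathbb R^d$, $z^+=\max\{z,0\}$, and $x_{t-m}^t=(x_{t-m},\dots,x_t)$. We set $x_t=u_t=0$ for $t\le0$. The letters $c,C$ denote positive absolute constants.

**Metrics & Benchmarks.** The path length of a comparator $u_1^T\in\mathcal X^T$ is $P_T=\sum_{t=1}^T\|u_t-u_{t-1}\|$, including the first step from the origin. We consider two models.

- *Delay $m$.* The function $g_t:\mathcal X\to\mathbb R$ is revealed at the end of round $t+m$. A comparator is feasible if $g_t(u_t)\le0$ for all $t$, and $Q_T=\sum_tg_t^+(x_t)$.
- *Memory $m$.* The function $g_t:\mathcal X^{m+1}\to\mathbb R$ is revealed at the end of round $t$. A comparator is feasible if $g_t(u_{t-m}^t)\le0$ for all $t$, and $Q_T=\sum_tg_t^+(x_{t-m}^t)$.

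**Feedback & Predictions.** Under *first-order feedback*, the learner sees only the value and one subgradient at the played point or window. A learner with *lookahead* $W$ knows $g_1,\dots,g_{t+W}$ completely when choosing $x_t$.

**Chasing.** A chaser starts at $y_0=0$, sees a convex set $K_t$, moves to some $y_t\in K_t$, and pays $\|y_t-y_{t-1}\|$. We use the following result for the version with functions.

**Fact 1** (Sellke [5, Theorem 1.1]). *There is a deterministic algorithm that chooses $y_t$ after seeing a convex $\Phi_t:\mathbb R^d\to[0,\infty)$ and satisfies, for every $T$ and $u_1^T$,*
$$\sum_{t\le T}\big(\|y_t-y_{t-1}\|+\Phi_t(y_t)\big)\le\rho_{d,T}\Big(P_T+\sum_{t\le T}\Phi_t(u_t)\Big),\qquad \rho_{d,T}=\min\{d+1,\,C\sqrt{d\log 2T}\}.$$

**Assumption 1.** $\mathcal X\subset\mathbb R^d$ is compact and convex, and contains $0$. In lower bounds, $\mathcal X=\mathbb B$.

**Assumption 2.** All functions are jointly convex and $G$-Lipschitz, and the reported subgradients have norm at most $G$.

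**Remark 1.** The upper bounds are deterministic. The lower bounds also hold, in expectation, for randomized learners against an oblivious adversary: replacing each decision by its mean can only lower a convex cost.

**Roadmap.** Section 3 treats nonnegative losses with delay, Section 4 applies this to constraints, and Section 5 treats memory.

## 3 Horizon-Free Dynamic OCO with Delay

Let $\ell_t:\mathcal X\to[0,\infty)$ be convex losses, and first take $m=0$. After playing $x_t$, the learner sees $\ell_t(x_t)$ and a subgradient $q_t$. It forms the minorant
$$\hat\ell_t(y)=\big(\ell_t(x_t)+\langle q_t,y-x_t\rangle\big)^+\le\ell_t(y).$$
For an accuracy $\varepsilon\in(0,1]$, set
$$\theta=\frac\varepsilon4,\qquad r=\sqrt{2\ln\frac{d+2}{\theta}},\qquad \sigma=\frac1{2(\sqrt d+r)},\qquad \eta=\frac{\theta\sigma}{r}.$$
Let $\gamma$ be the density of $N(0,\sigma^2I_d)$. The learner's state is the conjugate work function, defined by $H_0=0$ and
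$$H_t(v)=\max_{y_1,\dots,y_t\in\mathcal X}\Big\{\langle v,y_t\rangle-\sum_{s\le t}\Big(\|y_s-y_{s-1}\|+\frac\eta G\hat\ell_s(y_s)\Big)\Big\},\qquad y_0=0. \tag{1}$$
It is convex and Lipschitz. Its gradient exists almost everywhere and lies in $\mathcal X$.

Steiner-point methods play a fixed average of $\nabla H_{t-1}$. Such an average can be dominated by slopes that are extreme in the direction of the next subgradient. We would like to discard those slopes, but that direction is not yet known. We therefore look for one point that is a trimmed average *for every direction at once*.

For $\|a\|\le\eta$, let $A_a=\{w:\|w\|\le\frac12,\ \langle a,w\rangle\le\eta\sigma r\}$ and
$$S_t(a)=\operatorname{closure}\Big\{\int\pi(w)\nabla H_{t-1}(w)\,dw\ :\ \int\pi=1,\quad 0\le\pi\le\frac{\gamma\,\mathbf 1_{A_a}}{1-\theta}\Big\}\subset\mathcal X. \tag{2}$$

> **Algorithm 1: Trimmed Gaussian center**
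>
> For $t=1,2,\dots$:
> 1. Play any $x_t\in\bigcap_{\|a\|\le\eta}S_t(a)$.
> 2. Observe $\ell_t(x_t)$ and $q_t$, and form $H_t$ by (1).
>
> With delay $m$, run one copy for each residue of $t$ modulo $m+1$.

**Theorem 1 (Horizon-free dynamic bound).** *Algorithm 1 is well defined. For every $T$ and every $u_1^T\in\mathcal X^T$,*
$$\sum_{t\le T}\ell_t(x_t)\le(1+\varepsilon)\sum_{t\le T}\ell_t(u_t)+\kappa_\varepsilon\,G(m+1)P_T,\qquad \kappa_\varepsilon=\frac{16\,r(\sqrt d+r)}{\varepsilon}.$$

*Proof outline.* Any $d+1$ trimmings together remove Gaussian mass at most $\theta$, so Helly's theorem provides $x_t$. On $A_a$, a shift by $a$ can lower the Gaussian density only slightly. Consequently each loss is paid for by a decrease in the Gaussian integral of $H_t$. The total decrease is at most the cost of any comparator. See Appendix B.1.

**Theorem 2 (Lower bound under delay).** *Fix a learner, $\varepsilon\in(0,1]$ and an integer $J\ge1$. There are nonnegative losses and a comparator with $P_T\le2J$ such that*
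$$\sum_t\ell_t(x_t)-(1+\varepsilon)\sum_t\ell_t(u_t)\ge\frac{G(m+1)\sqrt d}{15\,\varepsilon}\,J.$$
*There is also an instance with $P_T\le 2J$, $\sum_t\ell_t(u_t)=0$ and $\sum_t\ell_t(x_t)\ge G(m+1)\sqrt d\,J$.*

A standard meta-learner removes the parameter $\varepsilon$.

**Corollary 1 (Universal small-loss regret).** *Suppose the losses take values in $[0,B]$ and are revealed completely. For a comparator, put $F_T=\sum_t\ell_t(u_t)$ and $\Gamma=(m+1)(B+G\sqrt d\,P_T)$. A single learner guarantees, for all $T$ and all comparators,*
$$\sum_t\ell_t(x_t)-F_T\le C\big(\Gamma+\sqrt{\Gamma F_T}\big)\log(2d+F_T/\Gamma).$$

**Discussion.** Bounds of this shape are known for smooth losses [14]. Theorems 1 and 2 show that dropping smoothness multiplies the path length by $\sqrt d$, up to logarithms, and introduces no dependence on $T$. The proof never bounds the learner's movement, which is how it avoids the linear lower bound for chasing.

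## 4 Handling Adversarial Constraints

Applying Theorem 1 to $\ell_t=g_t^+$ with $\varepsilon=1$, together with the last claim of Theorem 2, gives the following.

**Corollary 2 (Violation under delay).** *With first-order feedback, Algorithm 1 ensures, for every $T$ and every feasible comparator,*
$$Q_T\le C\,G(m+1)\sqrt{d\log 2d}\;P_T .$$
*Conversely, $V_{\rm del}(d,m)\ge\frac12(m+1)\sqrt d$. Both statements hold for all $d\ge1$ and $m\ge0$.*

**Discussion.** The bound holds for the shortest feasible path. It needs no Slater condition and no common feasible point.

Objectives $f_t\ge0$ can be included. Apply Theorem 1 to $f_t+\lambda g_t^+$ for any $\lambda>0$. The dynamic regret $\mathcal R_T=\sum_t(f_t(x_t)-f_t(u_t))$ against every feasible comparator then satisfies
$$\mathcal R_T+\lambda Q_T\le\varepsilon\sum_tf_t(u_t)+(1+\lambda)\kappa_\varepsilon G(m+1)P_T.$$

## 5 Memory as Chasing

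A constraint with memory can charge the learner for moving. This makes COCO-M as hard as chasing, and no harder.

**Theorem 3 (Upper bound under memory).** *With first-order feedback and no predictions, a learner ensures $Q_T\le2\rho_{d,T}\,G(m+1)^{3/2}P_T$ for every $T$ and every feasible comparator.*

For the converse we need hard chasing instances of controlled length. Say that $\mathsf H(p,n,\rho)$ holds if, for every deterministic chaser in $\mathbb R^p$, there is a sequence of $n$ affine subspaces such that:

- the last request is $\{0\}$;
- some path from $0$ of length at most $1$ serves all requests;
- the chaser pays at least $\rho$.

**Theorem 4 (Chasing with few requests).** *For integers $2\le L\le p$, the property $\mathsf H\big(p,\ (25p)^{2L},\ 1+\sqrt{pL}/600\big)$ holds.*

The linear ratio at $L=p$ is the Euclidean case of Christianson's theorem [7], and we claim no novelty for it. Like his proof, ours adapts the recursion of Bubeck, Coester and Rabani [8]. We add a block of coordinates at each level to trade the ratio against the number of requests.

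**Theorem 5 (Lower bound under memory, with exact predictions).** *Let $d\ge3$, $m\ge1$, $W\ge0$, $J\ge1$ and $2\le L\le d-1$ be integers, and let $T\ge J(25d)^{2L}(2m+2+W)$. For every learner with lookahead $W$, there are constraints and a feasible comparator with*
$$P_T\le2J\qquad\text{and}\qquad Q_T\ge c\,G(m+1)^{3/2}\sqrt{dL}\;J.$$

*Proof outline.* One coordinate serves as an odometer, which the constraints require to advance by at least the distance traveled in the other coordinates. Its final reading is prescribed, so a chaser's excess movement becomes violation. Averaging over windows produces the factor $(m+1)^{3/2}$. See Appendix C.3.

**Discussion.** Taking $L=d-1$, Theorems 3 and 5 give $V_{\rm mem}(d,m)=\Theta((m+1)^{3/2}d)$. Hence
$$\frac{V_{\rm mem}(d,m)}{V_{\rm del}(d,m)}\ge c\sqrt{\frac{(m+1)\,d}{\log d}}.$$
The factor $\sqrt{m+1}$ reflects the joint Lipschitz normalization. The gap in $d$ is intrinsic and appears already at $m=1$. The linearization lemma of [1] remains valid, but no reduction from memory to delay can preserve optimal violation rates.

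At a finite horizon, put $N=T/(2m+2+W)$ and assume $N\ge(25d)^4$. The optimal coefficient of $G(m+1)^{3/2}P_T$ then lies between
$$c\min\Big\{d,\sqrt{d\log N/\log d}\Big\}\qquad\text{and}\qquad C\min\Big\{d,\sqrt{d\log T}\Big\}.$$
A polynomial gap between the two models therefore requires very long horizons.

Predictions separate the models as well. Under delay, knowing the current constraint gives $Q_T=0$. Under memory, no finite lookahead improves the horizon-free rate, and letting $J$ grow makes $Q_T$ linear in $T$. In [1], perfect hints give violation bounds that are sublinear in $T$ regardless of $P_T$, but those hints involve future actions. Theorem 5 shows that such bounds cannot be obtained from a finite window of function predictions.

## 6 Conclusions and Limitations

The horizon-free price of a moving feasible set is $\tilde\Theta(\sqrt d)$ per unit of path length under delay, and $\Theta(d)$ under memory.

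Three limitations remain. First, a factor $\sqrt{\log d}$ separates our bounds under delay, and a similar gap remains under memory at intermediate horizons. Second, Algorithm 1 selects its point through Helly's theorem, and we give no polynomial-time implementation. Third, these rates describe the least violation that any learner can achieve. The lower bounds thus apply whatever the objective, but we do not claim that the upper bounds can be attained together with $O(\sqrt T)$ regret.

---

# Appendix

Appendix A discusses related work. Appendix B proves the results of Section 3, and Appendix C those of Section 5.

## A Discussion of Related Work

The table lists worst-case violation bounds for $G=1$ on the unit ball. Rows marked $*$ come with sublinear regret guarantees and are dimension-free, so they are not subsumed by ours.

| Reference | Model | Violation |
|---|---|---|
| [3]$^*$ | no memory, common feasible point | $\tilde O(\sqrt T)$ |
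| [4]$^*$ | no memory | $O(T^{3/4}+\sqrt{(1+P_T)T})$ |
| [1]$^*$ | delay or memory, known $P_T$ | $\tilde O((m+1)^{3/2}\sqrt{(1+P_T)T})$ |
| [5, 6], played one step late | no memory | $O(\min\{d,\sqrt{d\log T}\}P_T)$ |
| **This work** | delay | $O((m+1)\sqrt{d\log 2d}\,P_T)$ and $\Omega((m+1)\sqrt d\,P_T)$ |
| **This work** | memory, any finite lookahead | $\Theta((m+1)^{3/2}d\,P_T)$ |

**Constraints and chasing.** The static version of COCO-M is studied in [2]. The connection between COCO and chasing is noted in [3, 4] and used for nested sets in [12]. Nested chasing has ratio $O(\sqrt{d\log d})$ [10], recently improved to $O(\sqrt d)$ [11]. Those results bound the violation only when a common feasible point exists.

**Borrowed ideas.** Averaging the conjugate work function is Sellke's potential [5]. Deriving small-loss bounds from the likelihood ratio of a shifted perturbation is familiar from perturbed-leader analyses [16]. Our use of Helly's theorem is modeled on the classical centerpoint theorem. The new step is to trim in the space of slopes, simultaneously for all possible subgradients. Interleaving for delay is from [13], the meta-learner is from [15], and the hypercube instance is from [9].

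## B Proofs of Section 3

### B.1 Proof of Theorem 1

We first take $m=0$.

**Step 1: The decision exists.** Let $w\sim N(0,\sigma^2I_d)$. Since $\frac12=\sigma(\sqrt d+r)$, Gaussian concentration gives $\Pr(\|w\|>\frac12)\le e^{-r^2/2}$. For $\|a\|\le\eta$, also $\Pr(\langle a,w\rangle>\eta\sigma r)\le e^{-r^2/2}$.

For any $a_0,\dots,a_d$ of norm at most $\eta$, the set $A=\bigcap_iA_{a_i}$ therefore has probability at least $1-(d+2)e^{-r^2/2}=1-\theta$. The density of $w$ conditioned on $A$ is admissible in (2) for every $a_i$. So any $d+1$ of the compact convex sets $S_t(a)\subset\mathbb R^d$ intersect. By Helly's theorem, all of them do.

**Step 2: One-step decrease.** Put $\Delta_t=H_{t-1}-H_t$ and $a=\eta q_t/G$, so that $\|a\|\le\eta\le\frac12$. For $\|w\|\le1$ we have
$$\langle w,y_t\rangle-\|y_t-y_{t-1}\|\le\langle w,y_{t-1}\rangle.$$
Using this in (1) with $\hat\ell_t\ge0$ gives $\Delta_t\ge0$ on $\mathbb B$. Using it with $\hat\ell_t(y)\ge\ell_t(x_t)+\langle q_t,y-x_t\rangle$ gives
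$$H_t(w+a)\le H_{t-1}(w)-\frac\eta G\ell_t(x_t)+\langle a,x_t\rangle .$$
By convexity, $H_{t-1}(w+a)\ge H_{t-1}(w)+\langle a,\nabla H_{t-1}(w)\rangle$. Subtracting, for almost every $w\in\mathbb B$,
$$\Delta_t(w+a)\ge\frac\eta G\ell_t(x_t)+\langle a,\nabla H_{t-1}(w)-x_t\rangle. \tag{3}$$

**Step 3: Change of measure.** For $w\in A_a$ we have $w+a\in\mathbb B$ and
$$\frac{\gamma(w)}{\gamma(w+a)}=\exp\frac{2\langle a,w\rangle+\|a\|^2}{2\sigma^2}\le\exp\Big(\theta+\frac{\theta^2}{2r^2}\Big)\le e^{1.1\theta}.$$
The function $e^{1.1\theta}/(1-\theta)$ is convex, equals $1$ at $\theta=0$, and is below $2$ at $\theta=\frac14$. It is therefore at most $1+4\theta=1+\varepsilon$. So every density $\pi$ admissible for $S_t(a)$ satisfies $\pi(w)\le(1+\varepsilon)\gamma(w+a)$.

Integrating (3) against $\pi$ and using $\Delta_t\ge0$ on $\mathbb B$ yields
$$\frac\eta G\ell_t(x_t)+\Big\langle a,\int\pi\nabla H_{t-1}-x_t\Big\rangle\le(1+\varepsilon)\int_{\mathbb B}\gamma\,\Delta_t .$$
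Since $x_t\in S_t(a)$, we can choose $\pi$ to make the inner product arbitrarily close to zero. Thus
$$\frac\eta G\ell_t(x_t)\le(1+\varepsilon)\int_{\mathbb B}\gamma\,\Delta_t. \tag{4}$$

**Step 4: Telescoping.** Taking $y_s=u_s$ in (1) gives
$$\sum_{t\le T}\Delta_t(v)=-H_T(v)\le P_T+\frac\eta G\sum_t\ell_t(u_t)-\langle v,u_T\rangle.$$
The last term integrates to zero against $\gamma$ on $\mathbb B$. Summing (4),
$$\sum_t\ell_t(x_t)\le(1+\varepsilon)\sum_t\ell_t(u_t)+\frac{2G}{\eta}P_T,\qquad\text{where }\ \frac2\eta=\kappa_\varepsilon .$$

**Step 5: Delay.** The copy that acts in round $t$ next acts in round $t+m+1$, after its feedback has arrived. Each subsequence of the comparator has path length at most $P_T$. Adding the $m+1$ inequalities completes the proof. ∎

### B.2 Proof of Theorem 2

A sum $Z$ of $n$ independent uniform signs satisfies, by Hölder's inequality,
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{n/3}. \tag{5}$$

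An episode contains $n$ blocks of $m+1$ rounds for each coordinate $i$. Each block draws a fresh uniform sign $s$ and uses the loss $G\,|x^{(i)}-s/\sqrt d|$ throughout. Because of the delay, decisions in the block are independent of $s$. Writing $U=G(m+1)\sqrt d$, the learner's expected loss per episode is at least $Un$.

During the episode, the comparator stays at the vertex of $\{\pm1/\sqrt d\}^d$ given by the majority signs. It moves at most $2$ per episode, and its expected loss is $U(n-\mathbb E|Z|)$.

For $n=1$ the comparator's loss is zero. This gives the second claim, and the first for $\varepsilon>\frac18$. For $\varepsilon\le\frac18$, take $n=\lfloor1/(16\varepsilon^2)\rfloor$, so that $\frac{\sqrt3}{8\varepsilon}\le\sqrt n\le\frac1{4\varepsilon}$. The expected excess per episode is then at least
$$U(\mathbb E|Z|-\varepsilon n)\ge U\sqrt n\Big(\frac1{\sqrt3}-\frac14\Big)\ge\frac U{15\varepsilon}.$$
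Run $J$ episodes and fix an outcome of the signs that attains at least the expectation. ∎

### B.3 Proof of Corollary 1

Take $m=0$ first. For each $i\ge1$, run Algorithm 1 with $\varepsilon_i=2^{-i}$, producing $x_t^i$. Start from weights $w_{1,i}=1/(i(i+1))$ and play $x_t=\sum_ip_{t,i}x_t^i$, where $p_{t,i}\propto\varepsilon_iw_{t,i}$. Put
$$\bar\ell_t=\sum_ip_{t,i}\ell_t(x_t^i)\ge\ell_t(x_t),\qquad e_{t,i}=\frac{\bar\ell_t-\ell_t(x_t^i)}B,\qquad w_{t+1,i}=w_{t,i}(1+\varepsilon_ie_{t,i}).$$
The weights always sum to $1$. We have $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, and $e_{t,i}^2\le(\bar\ell_t+\ell_t(x^i_t))/B$. Hence $w_{T+1,i}\le1$ implies
$$(1-\varepsilon_i)\sum_t\bar\ell_t\le(1+\varepsilon_i)\sum_t\ell_t(x_t^i)+\frac{B\ln(i(i+1))}{\varepsilon_i}.$$

Under delay, run $m+1$ copies of this ensemble and add the inequalities. Let $r_i$ be the value of $r$ at $\varepsilon_i$. Then $\kappa_{\varepsilon_i}\le32\sqrt d\,r_i^2/\varepsilon_i$ and $\ln(i(i+1))\le r_i^2$. Theorem 1 gives
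$$\sum_t\ell_t(x_t)-F_T\le7\varepsilon_iF_T+96\,\Gamma r_i^2/\varepsilon_i\qquad\text{for all }i.$$
Choose the largest $\varepsilon_i\le\min\{\frac12,\sqrt{\Gamma/F_T}\}$. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 3

Let $\hat g_t$ be the positive part of the affine minorant of $g_t$ observed at $x_{t-m}^t$. It is convex and $G$-Lipschitz. It equals $g_t^+$ at the played window and vanishes at $u_{t-m}^t$.

Put $G'=G\sqrt{m+1}$ and $\mu=(m+1)G'$, and define the nonnegative convex function
$$\Phi_t(y)=\frac1\mu\min_{x\in\mathcal X}\big\{\hat g_t(x,\dots,x)+G'\|y-x\|\big\}.$$
Feed $\Phi_t$ to the algorithm of Fact 1. Play $x_1=0$ and $x_{t+1}=\Pi_{\mathcal X}(y_t)$.

For the comparator,
$$\mu\Phi_t(u_t)\le\hat g_t(u_t,\dots,u_t)\le G'\sum_{s=t-m+1}^t\|u_s-u_{s-1}\|,$$
so $\sum_t\Phi_t(u_t)\le P_T$.

For the learner, $\|x_{t+1}-x\|\le\|y_t-x\|$ for all $x\in\mathcal X$. The map $x\mapsto\hat g_t(x,\dots,x)$ is $G'$-Lipschitz, so $\hat g_t(x_{t+1},\dots,x_{t+1})\le\mu\Phi_t(y_t)$. Therefore
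$$g_t^+(x_{t-m}^t)\le\mu\Phi_t(y_t)+G'\sum_{s=t-m+1}^{t+1}\|x_s-x_{s-1}\|.$$
Summing, and using that projection is nonexpansive,
$$Q_T\le\mu\sum_t\big(\Phi_t(y_t)+\|y_t-y_{t-1}\|\big)\le2\mu\rho_{d,T}P_T.\qquad ∎$$

### C.2 Proof of Theorem 4

The first lemma says that a path on a long, thin cone gains little by sliding toward the apex.

**Lemma 1.** *Let $\Lambda\ge\rho>0$, and let $Y_0=0,Y_1,\dots,Y_n\in\mathbb R^p$ be a path of length at least $\rho$. Let $\xi_t\in\mathbb R^{p+1}$ have last coordinate $\Lambda\alpha_t$, with $\xi_t=\alpha_t(Y_t,\Lambda)$ whenever $\alpha_t\ne0$. Then the path $(\xi_t)$ has length at least $|\alpha_0|\,\rho\,(1-2\rho^2/\Lambda^2)$.*

*Proof.* We may assume $\alpha_0>0$. Let $\varphi=\rho\Lambda/(\Lambda^2+\rho^2)\le\frac12$. Since
$$\Lambda\sin\varphi\ge\Lambda\varphi(1-\varphi^2/6)\ge\rho(1-2\rho^2/\Lambda^2),$$
it suffices to prove that the length is at least $\alpha_0\Lambda\sin\varphi$.

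If some $\alpha_t\le0$, the last coordinate alone changes by at least $\alpha_0\Lambda$. So assume all $\alpha_t>0$.

If some $\|Y_t\|>\rho$, the distance from $\xi_0$ to the line spanned by $\xi_t$ is at least $\alpha_0\Lambda\rho/\sqrt{\Lambda^2+\rho^2}\ge\alpha_0\Lambda\varphi$. So assume all $\|Y_t\|\le\rho$.

Let $\omega_t$ be the angle between $\xi_{t-1}$ and $\xi_t$. The parallelogram spanned by $(Y_{t-1},\Lambda)$ and $(Y_t,\Lambda)$ has area at least $\Lambda\|Y_t-Y_{t-1}\|$. Hence
$$\omega_t\ge\sin\omega_t\ge\frac{\Lambda\|Y_t-Y_{t-1}\|}{\Lambda^2+\rho^2},\qquad\text{so}\qquad\sum_t\omega_t\ge\varphi.$$
Unfold the path into the plane by placing point $t$ at radius $\|\xi_t\|$ and angle $\omega_1+\dots+\omega_t$. This preserves all step lengths. The first point with cumulative angle at least $\varphi$ has angle in $[\varphi,\varphi+\pi]$. That half-plane is at distance $\alpha_0\Lambda\sin\varphi$ from the starting point. ∎

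**Lemma 2.** *If $\mathsf H(p,n,\rho)$ holds and $\rho\ge\max\{1,\sqrt b/2\}$ for an integer $b\ge1$, then $\mathsf H(p+b,\ n',\ \rho+\sqrt b/200)$ holds for some $n'\le579\rho^2n$.*

*Proof.* Write points as $(y,z)\in\mathbb R^p\times\mathbb R^b$, and set
$$q=\lceil22\rho/\sqrt b\rceil\le24\rho/\sqrt b,\qquad\Lambda^2=32\rho^2q,\qquad N=128\rho^2,\qquad S=2N+bq^2/2.$$
Fix a chaser. We concatenate several copies of the $p$-dimensional game. In each copy, the history so far and the chaser induce a deterministic chaser in $\mathbb R^p$. We use the requests $K_t$ that $\mathsf H(p,n,\rho)$ supplies against it. Every copy ends with the request $\{0\}\times\mathbb R^b$.

**Step 1: Opening.** Request $NK_t\times\mathbb R^b$. The induced chaser is $y/N$, so the cost is at least $N\rho$.

**Step 2: Middle.** For each coordinate $i\le b$, run $q^2$ copies, each with a fresh uniform sign $s$. In such a copy put $\alpha(z)=\frac12-sz_i/\Lambda$, and request the affine subspaces
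$$\big\{(y,z):\ (y,\alpha(z))\in\operatorname{span}(K_t\times\{1\})\big\}.$$
The induced chaser plays $y/\alpha(z)\in K_t$ when $\alpha(z)\neq0$, and the point of $K_t$ nearest the origin otherwise.

The map $(y,z)\mapsto(y,\Lambda\alpha(z))$ is $1$-Lipschitz. By Lemma 1, the copy costs at least $|\alpha_0|\rho(1-\frac1{16q})$, where $\alpha_0$ is the value of $\alpha$ at the position held before the copy. That position is independent of $s$, so $\mathbb E|\alpha_0|\ge\frac12$.

Choose a majority sign $s_i^*$ for each coordinate, and let $M\le bq^2/2$ count the copies with the opposite sign. By (5), $\mathbb EM\le bq^2/2-bq/4$. We can therefore fix the signs so that the sum of $|\alpha_0|$ over all copies is at least $M+bq/4$. Since $M+bq/4\le bq^2$, the middle stage costs at least $\rho(M+3bq/16)$.

**Step 3: Closing.** Repeat the opening at scale $N'=N+bq^2/2-M\ge N$, and then request $\{0\}$. The chaser's total cost is at least $\rho(S+3bq/16)$.

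**Step 4: The offline path.** Let $z^*_i=s_i^*\Lambda/2$. In the opening, follow the offline loop scaled by $N$, while moving $z$ from $0$ to $z^*$. To do so, choose weights $\tau_t$ that sum to $1$ and dominate the step lengths of the unscaled loop, and move $z$ by $\tau_tz^*$ at step $t$. The cost is at most
$$\sqrt{N^2+\|z^*\|^2}\le N+\frac{b\Lambda^2}{8N}=N+\frac{bq}{32}.$$

In the middle, keep $z=z^*$. A majority copy has $\alpha(z^*)=0$ and is served by staying at $y=0$. A minority copy has $\alpha(z^*)=1$ and is served by its offline loop, at cost at most $1$.

In the closing, return $z$ to $0$ in the same way, at cost at most $N'+bq/32$. The total is at most $S+bq/16$.

**Step 5: The ratio.** We have $bq\ge22\rho\sqrt b$ and $S+bq/16\le(256+288+3)\rho^2=547\rho^2$. Hence
$$\frac{\rho(S+3bq/16)}{S+bq/16}=\rho+\frac{\rho\,bq/8}{S+bq/16}\ge\rho+\frac{22\sqrt b}{8\cdot547}\ge\rho+\frac{\sqrt b}{200}.$$
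The number $S+bq/16$ does not depend on the chaser, so we can rescale it to $1$. There are $(bq^2+2)n+1\le579\rho^2n$ requests. ∎

*Proof of Theorem 4.* Let $b=\lfloor p/L\rfloor\ge p/(2L)$. In $\mathbb R^b$, fix the coordinates one at a time to $\pm1/(2\sqrt b)$, each time choosing the value farther from the chaser. Then request $\{0\}$. The offline path visits the final vertex and returns, which proves $\mathsf H(b,\,b+1,\,(\sqrt b+1)/2)$.

Apply Lemma 2 a total of $L-1$ times. The ratio in dimension $jb$ is
$$\rho_j=\frac{\sqrt b+1}2+\frac{(j-1)\sqrt b}{200}\le j\sqrt b .$$
The final number of requests is at most $(579bL^2)^L\le(25p)^{2L}$, and
$$\rho_L-1\ge L\sqrt b/400\ge\sqrt{pL}/600.$$
Embed $\mathbb R^{bL}$ in $\mathbb R^p$, and pad the sequence by repeating $\{0\}$. ∎

### C.3 Proof of Theorem 5

Let $\mathsf H(d-1,n,\rho)$ be given by Theorem 4, and write decisions as $x=(y,\beta)\in\mathbb R^{d-1}\times\mathbb R$. Put $k=\lfloor(m+1)/2\rfloor\ge(m+1)/3$ and split time into blocks of $k$ rounds. Define
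$$\bar x_t=\frac1k\sum_{i=0}^{k-1}x_{t-i},\qquad z_j=\frac1k\sum_{t\in\text{block }j}\bar x_t .$$

**Step 1: The constraints.** An episode has phases $i=0,\dots,n$, each consisting of $2+\lceil W/k\rceil$ blocks. Let $j_i$ be the second block of phase $i$. A phase lasts at most $2m+2+W$ rounds and $n+1\le(25d)^{2L}$, so $J$ episodes fit in the horizon. In any remaining rounds, set $g_t=0$.

Given requests $K_1,\dots,K_n$, define
$$\hat K_0=\{0\},\qquad \hat K_i=\tfrac12K_i\times\mathbb R\quad(0<i<n),\qquad\hat K_n=\tfrac12K_n\times\{\tfrac12\}.$$
For a block $j$ of the episode, let
$$\phi_j(x',x)=\mathbf 1\{j>j_0\}\,\big(\|y-y'\|-(\beta-\beta')\big)^++\sum_{i=0}^n\mathbf 1\{j=j_i\}\operatorname{dist}(x,\hat K_i).$$
This function is nonnegative, jointly convex and $3$-Lipschitz. For $t$ in block $j$, set
$$g_t(x_{t-m}^t)=\frac{G\sqrt k}{3}\,\phi_j(\bar x_{t-k},\bar x_t).$$
The pair $(\bar x_{t-k},\bar x_t)$ is a linear, $k^{-1/2}$-Lipschitz function of the last $2k\le m+1$ decisions. Hence $g_t$ satisfies Assumption 2.

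**Step 2: The induced chaser.** Fix the earlier episodes. Decisions up to the end of block $j_i$ see no function beyond phase $i$, so $z_{j_i}$ depends only on $K_1,\dots,K_i$. Let $Y_i$ be the projection onto $K_i$ of twice the $y$-part of $z_{j_i}$, with $Y_0=0$. This is a deterministic chaser. Choose the requests that $\mathsf H(d-1,n,\rho)$ supplies against it, and let $y^*_0=0,y_1^*,\dots,y_n^*=0$ be the offline path.

**Step 3: A feasible comparator.** In phase $i$, the comparator stays at $(\frac12y_i^*,\beta_i)$. For $i<n$, $\beta_i$ is half the length of $y^*$ up to step $i$, and $\beta_n=\frac12$. These points lie in $\mathbb B$.

Every move after the start of the episode satisfies $\|\Delta y\|\le\Delta\beta$. This inequality is preserved under sums and averages, so the first term of $\phi_j$ vanishes. Throughout block $j_i$, the moving average equals the comparator's point for phase $i$, which lies in $\hat K_i$. Thus the comparator is feasible. Including the reset of $\beta$, it moves at most $\frac32$ per episode.

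**Step 4: The violation.** Let $v_i=\operatorname{dist}(z_{j_i},\hat K_i)$, and let $e_j$ be the first term of $\phi_j(z_{j-1},z_j)$. The $y$-part of $z_{j_i}$ is within $v_i$ of $Y_i/2$. Between blocks $j_0$ and $j_n$, the $\beta$-part of $z_j$ has net increase at most $\frac12+v_0+v_n$. Therefore
$$\frac\rho2\le\frac12\sum_{i=1}^n\|Y_i-Y_{i-1}\|\le\sum_{j_0<j\le j_n}e_j+\frac12+3\sum_{i=0}^nv_i,$$
which gives $\sum_{j=j_0}^{j_n}\phi_j(z_{j-1},z_j)\ge(\rho-1)/6$.

By Jensen's inequality, the violation in block $j$ is at least $\frac13Gk^{3/2}\phi_j(z_{j-1},z_j)$. Each episode thus contributes at least
$$\frac{Gk^{3/2}(\rho-1)}{18}\ge c\,G(m+1)^{3/2}\sqrt{dL}.$$
Later episodes do not affect decisions up to block $j_n$. Choosing the $J$ episodes one after another completes the proof. ∎
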